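\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage[british]{babel}
\usepackage{amsthm,mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\dt}{\mathrm{dt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\{0,1\}}

\title{Exponential Lower Bounds for Testing and Learning\\ Symbolic Finite State Machines with Small Nested Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symbolic finite state machine with $n$ branching conditions can have $2^n$ input equivalence classes, even if its code is short. We ask whether a bound on code size removes this exponential cost from testing and learning. We study deterministic machines in which each state is a tree of nested conditionals, and measure size by the number of leaves. For testing, we construct a two-state reference machine of polynomial and minimum size for which every complete test suite has $2^{n/4-O(\log n)}$ test cases, although implementations may have neither more states nor more code. For learning, we consider targets of size at most $s$ and hypotheses of the same form and of size at most $2s^h$. For every fixed $h\ge1$ and $0<\alpha<1/(2h)$, there is a polynomially bounded $s$ for which $2^{n^\alpha}$ membership and equivalence queries are necessary. Conversely, if $s$ and the number of output assignments are polynomial in $n$, a learner with membership queries and unrestricted running time needs only $2^{O(n^{1/h}\log^2n)}$ equivalence queries. The lower bounds use no complexity-theoretic assumption and hold for Boolean inputs and constant outputs.
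\end{abstract}

\section{Introduction}\label{sec:intro}
This article studies the cost of \emph{complete testing} and \emph{exact learning} of \emph{symbolic finite state machines} (SFSMs) whose branching conditions are known and whose code size is bounded.

\paragraph{Background.}
A finite test suite can prove equivalence with a reference model only within a restricted class of implementations, called a fault domain. The classical restriction bounds the number of states. Vasilevskii~\cite{Vas} and Chow~\cite{Chow} showed that, for a minimal reference machine over a finite alphabet, the cost is exponential only in the number of \emph{additional} states. Without additional states, polynomially many tests suffice. Similarly, a minimal machine can be learned with polynomially many membership and equivalence queries, and no hypothesis has to be larger than the target~\cite{Ang87,RS}.

Huang and Peleska~\cite{HP} transfer these methods to SFSMs by means of finite representative input sets. Their testing method assumes a known set of admissible guards. Their learning method starts from less information, namely the set $G'$ of branching conditions that static analysis finds in the code. It then uses a representative for each of up to $2^{|G'|}$ input classes. They name this growth among the limitations of the method.

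\paragraph{Motivation.}
Static analysis can also report the size of the code. Short code distinguishes only a few of the $2^{|G'|}$ classes, so one may hope for a version of the classical theory with code size in place of the state count. Testing would then be cheap when the system under test (SUT) has no more code than a minimum-size reference. Learning would be cheap, at least when hypotheses may be polynomially larger than the SUT.

The standard obstacle to testing does not refute this hope. That obstacle is a combination lock, which hides a fault behind a long conjunction of conditions. Adding a lock takes additional code, and the size bound forbids this. Nor does counting refute it: a polynomial number of bits describes any program of polynomial size. We show that the hope fails nevertheless, and by an exponential margin.

\paragraph{Main contributions.}
A \emph{program} is an SFSM in which each state is a tree of nested conditionals over $G'$. Its size is the total number of leaves. Let $n=|G'|$.
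\begin{itemize}
\item For testing, there is a two-state reference program of polynomial and minimum size that needs $2^{n/4-O(\log n)}$ test cases against implementations with no additional state and no additional code (Theorem~\ref{th:test}). Thus, in the worst case, enumerating all input classes is optimal up to a constant factor in the exponent.
\item For learning, fix $h\ge1$ and $0<\alpha<1/(2h)$. For some polynomially bounded $s$, learning programs of size $s$ with hypothesis programs of size at most $2s^h$ takes $2^{n^\alpha}$ membership and equivalence queries (Theorem~\ref{th:learn}). The learner may be randomised and computationally unbounded. The argument applies equally to ordinary Boolean decision trees.
\item If $s$ and the number of output assignments are polynomial in $n$, then $2^{O(n^{1/h}\log^2n)}$ equivalence queries with hypotheses of size at most $2s^h$ suffice, with polynomially many membership queries per counterexample (Theorem~\ref{th:upper}). The exponent of $n$ is therefore determined up to a factor of two.
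\end{itemize}
Both lower bounds come from a function that is computed with exponentially small error, on every input, by a random tree smaller than any exact tree. Such a gap is comparatively easy to obtain for a search problem, where an input has many correct answers. A deterministic specification allows only one answer. The main technical step is to embed search problems in total functions while preserving the gap (Lemmas~\ref{lem:exact} and~\ref{lem:coarse}).

\paragraph{Assumptions.}
All machines are deterministic, completely specified and reliably resettable. Conditions and outputs depend on the current input only. Code is tree-shaped, so subtrees are not shared. The lower bounds use $n$ independent Boolean inputs and constant outputs. The upper bound allows arbitrary domains, conditions and output assignments. It counts queries rather than running time and assumes a teacher that answers equivalence queries.

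\paragraph{Overview.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:approx} reduces both lower bounds to a property of random trees. Sections~\ref{sec:test} and~\ref{sec:learn} prove the bounds for testing and learning, and Section~\ref{sec:upper} gives the learning algorithm. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the binary logarithm.

\paragraph{Programs.}
Let $D_I$ and $D_O$ be input and output domains. Let $G'=\{g_1,\dots,g_n\}$ be a set of predicates on $D_I$, and let $E$ be a finite set of output assignments $e\colon D_I\to D_O$. A \emph{program over $(G',E)$} has a finite state set $Q$, an initial state, and a binary tree for each state. Inner nodes are labelled by conditions from $G'$, and leaves by pairs $(e,q')\in E\times Q$. On input $a$, the program follows the tree of its current state to a leaf $(e,q')$, outputs $e(a)$, and moves to $q'$.

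A program is thus an SFSM with one transition per leaf, guarded by the conjunction along the path to that leaf. Its \emph{size} is its total number of leaves, which equals the number of conditionals plus $|Q|$. Two programs are \emph{equivalent} if they produce the same outputs on all input sequences. A program has \emph{minimum size} if no equivalent program over $(G',E)$ is smaller. A program is \emph{Boolean} if $D_I=\B^n$, the condition $g_i$ tests the $i$th bit, and $E$ consists of constants.

\paragraph{Test suites and learners.}
A \emph{test case} is a finite input sequence. A set of test cases is \emph{complete} for a reference $P$ and a fault domain if every program in the domain that agrees with $P$ on these sequences is equivalent to $P$.

A learner knows $G'$, $E$ and a size bound $s$ for an unknown target program. A \emph{membership query} returns the target's outputs on an input sequence. An \emph{equivalence query} submits a hypothesis program over $(G',E)$ and returns a distinguishing input sequence if there is one. The learner must end with a hypothesis equivalent to the target. A randomised learner must do so with probability at least $1/2$, for every target and every teacher. Bounds on hypothesis size include the final hypothesis.

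\paragraph{Cubes and decision trees.}
A \emph{cube} is a subset of $\B^m$ obtained by fixing some variables. The leaves of a decision tree partition the space into cubes. We assume that no path queries a variable twice, since repeated queries can be removed. Membership in a given cube can be decided by a tree with at most $m+1$ leaves.

For a function $f$ on $\B^m$ and a cube $C$, let $\dt(f,C)$ be the least number of leaves of a tree that agrees with $f$ on $C$. A \emph{cover} is a family $\F$ of cubes whose union is $\B^m$. Let $\dt(\F,C)$ be the least number of leaves of a tree that partitions $C$ into cubes, each contained in a member of $\F$. This is the cost of finding a member that contains the input. We omit $C$ when it is the whole space. Neither quantity increases when $C$ shrinks.

A non-negative function $\Phi$ on cubes is \emph{subadditive} if $\Phi(C)\le\Phi(C_0)+\Phi(C_1)$ whenever a variable splits $C$ into $C_0$ and $C_1$. Both $\dt(f,\cdot)$ and $\dt(\F,\cdot)$ are subadditive.

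\begin{lemma}\label{lem:sub}
Products and minima of subadditive functions on disjoint sets of variables are subadditive. If $\Phi$ is subadditive and is at most $1$ on every cube on which $f$ is constant, then $\dt(f)\ge\Phi(\B^m)$.
\end{lemma}
\begin{proof}
A split affects only one of the functions. The first claim therefore follows from $(a_0+a_1)b=a_0b+a_1b$ and $\min(a_0+a_1,b)\le\min(a_0,b)+\min(a_1,b)$. For the second, apply subadditivity at every inner node of a smallest tree for $f$.
\end{proof}

\paragraph{Evasive functions.}
A Boolean function is \emph{evasive} if it is non-constant and, when it has at least two variables, each variable has a value that leaves an evasive function of the others. An adversary can then keep the function undetermined until the last variable is queried, and can produce either value with its last answer. AND, OR and parity are evasive. So is a composition of evasive functions on disjoint variables: the last answer in each inner block supplies the value requested by the outer adversary.

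We also use Hoeffding's inequality~\cite{Hoe}. A sum of $d$ independent random variables in $[0,N]$ exceeds its mean by at least $\xi dN$ with probability at most $e^{-2\xi^2d}$. The same bound holds for the lower tail.

\section{Approximable functions}\label{sec:approx}

\begin{definition}
A function $f$ on $\B^n$ is \emph{$(\tau,\eta)$-approximable} if there is a random decision tree $T$, always having at most $\tau$ leaves, such that $\Pr[T(a)\ne f(a)]\le\eta$ for every input $a$.
\end{definition}

Let $E$ be the set of values of $f$, regarded as constant outputs, and fix $e_0\in E$. For a tree $T$ with values in $E$, let $P_T$ be the following two-state Boolean program. On its first input $a$ it outputs $T(a)$ and enters a sink state, which always outputs $e_0$. Write $P_f$ for this program when $T$ is a smallest tree for $f$.

\begin{lemma}\label{lem:reduce}
Let $f$ be $(\tau,\eta)$-approximable, where $\tau$ is an integer with $1\le\tau<\dt(f)$.
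\begin{enumerate}
\item The program $P_f$ has minimum size.
\item Every test suite that is complete for $P_f$ and the two-state programs of size at most $\tau+1$ has at least $1/\eta$ test cases.
\item Every randomised learner for these programs whose hypotheses have size less than $\dt(f)$ needs at least $1/(2\eta)-1$ queries in the worst case.
\end{enumerate}
\end{lemma}
\begin{proof}
In a program equivalent to $P_f$, the initial tree computes $f$. A second state is needed because $f$ is not constant. This proves the first claim.

Let $T$ be the random tree. Since $\tau<\dt(f)$, no $P_T$ is equivalent to $P_f$. A test case distinguishes them only if $T$ and $f$ differ on its first input, which has probability at most $\eta$. The union bound gives the second claim.

For each admissible hypothesis $P'$, fix an input $a(P')$ on which its initial tree differs from $f$. Consider a teacher that returns $a(P')$ whenever this is a counterexample. Suppose that the learner makes at most $q$ queries, and fix its random choices. Simulate it for at most $q$ queries, answering membership queries according to $P_f$ and equivalence queries by $a(P')$. Collect the first inputs of the membership queries and the inputs $a(P')$ of all hypotheses, including a final one. There are at most $q+1$ such inputs, and they do not depend on $T$. If $T$ agrees with $f$ on all of them, the real run with target $P_T$ equals the simulated run, and the learner fails. Its average success probability is therefore at most $(q+1)\eta$. This must be at least $1/2$.
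\end{proof}

We obtain approximable functions from covers.

\begin{definition}
A cover $\F$ is \emph{$(\tau,\eta)$-searchable} if there is a random tree with at most $\tau$ leaves such that every input reaches a failure leaf with probability at most $\eta$. A \emph{failure leaf} is one whose cube is not contained in a member of $\F$.
\end{definition}

The function $f$ will have more variables than the cover. We regard each $F\in\F$ as a cube that leaves the additional variables free.

\begin{lemma}\label{lem:subst}
If $\F$ is $(\tau,\eta)$-searchable and $\dt(f,F)\le\mu$ for all $F\in\F$, then $f$ is $(\lfloor\tau\mu\rfloor,\eta)$-approximable.
\end{lemma}
\begin{proof}
At each leaf contained in some $F$, attach a smallest tree that agrees with $f$ on $F$. Label the failure leaves with an arbitrary value of $f$. Errors occur only at failure leaves.
\end{proof}

\section{Model-based testing}\label{sec:test}
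We first construct a cover for which an exponentially small failure probability saves one leaf. We then embed it in a total function so accurately that this saving survives.

\begin{lemma}\label{lem:cover1}
For every $k\ge2$ there are an integer $H=O(k^2)$ and a cover $\F$ with $O(k^2)$ members on $4k+O(\log k)$ variables such that $\dt(\F)\ge H$ and $\F$ is $(H-1,2^{-k})$-searchable.
\end{lemma}
\begin{proof}
Let $L$ be the least power of two with $L\ge2k+2$, and put $H=(k+1)L$. The variables are $u_{i,0},u_{i,1},p_i,v_i$ for $1\le i\le k$, and a word $w$ of $\log L$ bits. For all $i$, all $b\in\B$ and all values $\omega$ of $w$, the family contains the cubes
\begin{align}
&u_{i,b}=0\ \wedge\ w=\omega,\label{eq:c1}\\
&p_{i-1}=1\ \wedge\ u_{i,b}=1\ \wedge\ p_i=0,\label{eq:c2}\\
&p_k=1\ \wedge\ u_{i,b}=1\ \wedge\ v_i=1-b.\label{eq:c3}
\end{align}
The condition on $p_0$ is omitted.

Choose $\beta\in\B^k$ uniformly. The random tree checks in turn that all $u_{i,\beta_i}$ are $1$, that $p_1,\dots,p_k$ are $1$, and that $v_i=\beta_i$ for all $i$. At the first unsuccessful check it stops, after reading $w$ if the check concerned some $u_{i,b}$. It has then found a cube of type \eqref{eq:c1}, \eqref{eq:c2} or \eqref{eq:c3}, respectively. The tree has $kL+2k+1\le H-1$ leaves. It can fail only if $v=\beta$, which has probability $2^{-k}$. In particular, $\F$ is a cover.

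The leaves of a tree without failure leaves select a subfamily that is still a cover. It suffices to show that such a subfamily has at least $k+1$ cubes of type \eqref{eq:c1} for each $\omega$. Let $U$ be the set of pairs $(i,b)$ selected for $\omega$, and suppose that $|U|\le k$. Set $w=\omega$, and set $u_{i,b}=1$ exactly for $(i,b)\in U$. Set $p_i=1$ exactly if $U$ contains a pair $(j,b)$ for every $j\le i$. If $p_k=1$, then $U$ contains exactly one pair $(i,b)$ for each $i$, and we set $v_i=b$. Otherwise $v$ is arbitrary. This point lies in no selected cube, a contradiction.
\end{proof}

The embedding uses a function with many smallest trees, which place most of their leaves in different regions. Each region is assigned to one member of the cover.

\begin{lemma}\label{lem:exact}
Let $\F$ be a cover of $\B^m$ with $\dt(\F)\ge H\ge2$. There are a positive integer $d=O(\log(mH|\F|))$ and a function $f$ of $m+3d+\lceil\log H\rceil$ variables such that
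\[
6^dH\le\dt(f)\le6^d\cdot2H(m+1),\qquad
\dt(f,F)\le6^d\Bigl(1+\frac1{2H}\Bigr)\quad\text{for all }F\in\F.
\]
\end{lemma}
\begin{proof}
Partition $\B^3$ into the five cubes
\[
C_1={*}01,\quad C_2=1{*}0,\quad C_3=01{*},\quad C_4=000,\quad C_5=111,
\]
where $*$ marks a free variable. A first query to variable $i$ splits $C_i$, so a tree that identifies the cube has at least six leaves. For each $i\le3$ there is such a tree $A_i$ with exactly six leaves, two of them in $C_i$ and one in each other cube. For $A_1$, query variable $1$, then variable $2$ on answer $0$ and variable $3$ on answer $1$, and then the last variable if needed. The other two trees arise by cyclic shifts.

For $y\in\B^{3d}$, let $\pi(y)\in\{1,\dots,5\}^d$ list the cubes of its $d$ triples. Lemma~\ref{lem:sub} gives $\dt(\pi)\ge6^d$. Choose independent uniform words $\kappa^F\in\{1,2,3\}^d$ for $F\in\F$. Let $A_F$ be the tree that applies $A_{\kappa^F_i}$ to the $i$th triple. It computes $\pi$ and has $6^d$ leaves. For a value $a$ of $\pi$, let $J(a)\in\F$ be a member whose word agrees with $a$ in the most positions.

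Let $a$ be the label of a uniformly random leaf of $A_F$. Over the choice of the words and the leaf, the positions are independent. In each position, $a$ agrees with $\kappa^F$ with probability $1/3$, and with any other given word with probability $2/9$. Hoeffding's inequality at the threshold $5d/18$ gives $\Pr[J(a)\ne F]\le|\F|e^{-d/162}$. Put
\[
\zeta=\frac1{4H^2(m+1)},\qquad d=\bigl\lceil162\ln(|\F|^2/\zeta)\bigr\rceil.
\]
The sum of these probabilities over $F$ is at most $\zeta$. We can therefore fix the words so that, for every $F$, at most $\zeta6^d$ leaves of $A_F$ have $J(a)\ne F$.

For $x\in\B^m$ and $z\in\B^{\lceil\log H\rceil}$, define
\[
f(x,y,z)=\begin{cases}(\pi(y),\bot)&\text{if }x\in J(\pi(y)),\\
(\pi(y),\mathrm{parity}(z))&\text{otherwise.}\end{cases}
\]
Once $\pi(y)$ is known, a tree with at most $2H(m+1)$ leaves determines $f$. This gives the upper bound on $\dt(f)$. If $x\in F$, run $A_F$. The leaves with $J(a)=F$ need no further query, so
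\[
\dt(f,F)\le6^d+\zeta6^d\cdot2H(m+1)=6^d\Bigl(1+\frac1{2H}\Bigr).
\]

For the lower bound, consider the subadditive function
\[
\Phi(C_x\times C_y\times C_z)=\dt(\pi,C_y)\cdot\min\{\dt(\F,C_x),\ \dt(\mathrm{parity},C_z)\}.
\]
If $f$ is constant on the cube, then $\pi$ is constant on $C_y$. Moreover, either $C_x$ lies in a member of $\F$ or the parity is constant on $C_z$. Hence $\Phi=1$ there. On the whole space $\Phi\ge6^dH$, and Lemma~\ref{lem:sub} applies.
\end{proof}

\begin{theorem}\label{th:test}
There is a constant $c$ such that, for every sufficiently large $n$, there is a two-state Boolean program $P$ over $n$ conditions with the following properties.
\begin{enumerate}
\item $P$ has minimum size, and its size $s$ is at most $n^c$.
\item Every test suite that is complete for $P$ and the programs with at most two states and size at most $s$ has at least $2^{n/4-c\log n}$ test cases.
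\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:exact} to the cover of Lemma~\ref{lem:cover1}. Since $d=O(\log k)$, the function $f$ has $4k+O(\log k)$ variables, and $\dt(f)$ is polynomial in $k$. By Lemma~\ref{lem:subst}, $f$ is $(\tau,2^{-k})$-approximable for an integer $\tau$ with
\[
\tau\le(H-1)\,6^d\Bigl(1+\frac1{2H}\Bigr)\le6^d\Bigl(H-\frac12\Bigr)\le\dt(f)-3.
\]
Choose $k=n/4-O(\log n)$ so that $f$ has at most $n$ variables, and add unused variables if necessary. Lemma~\ref{lem:reduce} proves both claims for $P=P_f$.
\end{proof}

\begin{remark}
Knowing exactly which conditions and outputs occur in the SUT does not help. Every member of $\F$ is a value of $J$ and fixes at most one of $v_1,\dots,v_k$. Hence, even among inputs with $v\ne\beta$, the function $f$ takes all its values and depends on all variables of the construction. The $2^k$ faulty programs therefore contain the same conditions and outputs as the reference.
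\end{remark}

\section{Model learning}\label{sec:learn}
In the preceding proof, $\tau+1<\dt(f)$. By Lemma~\ref{lem:reduce}, a learner whose hypotheses obey the target's size bound $\tau+1$ thus needs $2^{n/4-O(\log n)}$ queries. To handle polynomially larger hypotheses, we need a cover with an arbitrarily large polynomial gap and an embedding whose overhead is small compared with that gap.

\subsection{A cover with a large gap}

\begin{lemma}\label{lem:cover2}
Let $r\ge2$ and let $M\ge2$ be a power of two. There is a cover $\F$ on $2r^2(M^2+\log M)$ variables, with at most $r^2M^4+(r+r^r)M^{2r}$ members, such that
\begin{enumerate}
\item $\F$ is $\bigl(3M^2(2k)^{r^2},\,r^22^{-k}\bigr)$-searchable for every integer $k\ge1$, and
\item $\dt(\F)\ge M^{r^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega=\B^{2\log M}$ with addition modulo two, so that $|\Omega|=M^2$. There are $r^2$ blocks of variables. Each block has a \emph{flag} $p_\omega$ and a \emph{value bit} $z_\omega$ for every position $\omega\in\Omega$, and a \emph{shift} $\sigma\in\Omega$. Its \emph{conflict cubes} are
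\[
\sigma=\nu\ \wedge\ p_\omega=0\ \wedge\ p_{\omega+\nu}=0\qquad(\omega,\nu\in\Omega).
\]
Associate the blocks with the variables of the evasive function $\chi=\bigvee_{i\le r}\bigwedge_{j\le r}\beta_{ij}$. Every assignment contains one of $r+r^r$ certificates for the value of $\chi$: a row of ones, or one zero in each row. Each certificate prescribes values for $r$ blocks. A \emph{certificate cube} is obtained by choosing a certificate and one position $\omega$ in each of its blocks, and requiring that $p_\omega=1$ and that $z_\omega$ has the prescribed value.

Let $\F$ consist of all conflict and certificate cubes. A block with no flag equal to $1$ has a conflict. If every block has such a flag, the input lies in a certificate cube. Thus $\F$ is a cover of the stated size.

\emph{The random tree.} Process the blocks in turn. In each block, sample $k$ independent uniform positions and query their flags. At the first flag equal to $1$, read its value bit and go to the next block. If all sampled flags are $0$, read $\sigma$ and query $p_{\omega+\sigma}$ for the sampled positions $\omega$. Stop at the first $0$, which exhibits a conflict, and give up if there is none. A path that passes all blocks has found a certificate cube.

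Each block contributes at most $2k$ branches that continue and at most $M^2(k+1)$ that stop. The number of leaves is at most
\[
(2k)^{r^2}+M^2(k+1)\sum_{i<r^2}(2k)^i\le3M^2(2k)^{r^2}.
\]
For a fixed input and block, the set of positions with $p_\omega=0$ and $p_{\omega+\sigma}=1$ is disjoint from its translate by $\sigma$. It therefore contains at most half of $\Omega$. The tree gives up in this block only if all $k$ samples lie in that set. This proves the first claim.

\emph{The lower bound.} Let $C$ be a cube. A block is \emph{finished with value $\beta$} if all its variables are fixed, it has no conflict, and $z_\omega=\beta$ whenever $p_\omega=1$. For any block, let $Z$ be the set of positions at which the flag or the value bit is fixed. The block is \emph{pending} if $|Z|\le M$ and no flag is fixed to $1$. For a pending block, let $\Gamma$ be the set of shifts that are consistent with $C$ and lie outside $Z+Z$. Its \emph{weight} is
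\[
\phi=\min\{M-|Z|,\ |\Gamma|/M\}.
\]
A pending block of positive weight can be finished with either value $\beta$. To do so, choose $\sigma\in\Gamma$, set $p_\omega=0$ on $Z$, set $p_\omega=1$ and $z_\omega=\beta$ outside $Z$, and fix the remaining value bits arbitrarily.

Call $C$ \emph{admissible} if every block is finished or pending and, if some block is pending, the values of the finished blocks leave $\chi$ evasive in the pending ones. We prove that, for admissible $C$,
\begin{equation}\label{eq:weight}
\dt(\F,C)\ge\prod_{\text{pending blocks}}\phi,
\end{equation}
by induction on the number of free variables. We may assume that some block is pending and that all weights are positive.

The cube $C$ lies in no conflict cube, since all its blocks can be finished. If it lay in a certificate cube, all blocks of that certificate would be finished with the prescribed values. Then $\chi$ would be determined, contrary to admissibility. Hence a smallest tree splits $C$ at a free variable of a pending block, and $\dt(\F,C)=\dt(\F,C_0)+\dt(\F,C_1)$. Let $\phi$ be the weight of this block and $\Pi$ the product of the other weights. There are three cases.
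\begin{itemize}
\item The variable is a bit of $\sigma$. Both halves are admissible, and they partition $\Gamma$. The two new weights sum to at least $\phi$.
\item The variable belongs to a position in $Z$. Fixing it to $0$ gives an admissible cube with unchanged weights.
\item The variable belongs to a position $\omega\notin Z$. Finish the block as above, with a value that preserves admissibility. The resulting cube lies in one half, which therefore needs at least $\Pi$ leaves. The other half fixes either $p_\omega=0$ or the bit $z_\omega$, so it is admissible with this block pending. Adding $\omega$ to $Z$ removes at most $|Z|+1\le M$ shifts from $\Gamma$. Its weight is thus at least $\phi-1$, and this half needs at least $(\phi-1)\Pi$ leaves.
\end{itemize}
In each case the induction hypothesis gives \eqref{eq:weight}. The whole space is admissible, with $r^2$ pending blocks of weight $M$. This proves the second claim.
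\end{proof}

\subsection{An embedding with small overhead}
For a decision tree $A$ and a cube $\lambda$, let $\cost(A,\lambda)$ be the largest number of queries that $A$ makes on an input in $\lambda$. If $A$ is random, this maximum is taken \emph{after} $A$ has been chosen.

\begin{definition}
A \emph{$\rho$-selector} consists of an evasive function $\psi$ on $\B^N$, a partition $\Lambda$ of $\B^N$ into cubes on which $\psi$ is constant, and a random tree $A$ that always identifies the cube containing its input, such that $\mathbb E\,\cost(A,\lambda)\le\rho N$ for every $\lambda\in\Lambda$.
\end{definition}

The \emph{$d$th power} $(\psi_d,\Lambda_d,A_d)$ of a selector consists of the parity of $d$ copies of $\psi$, the product partition, and $d$ independent runs of $A$. The function $\psi_d$ is evasive. Costs add, so Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr[\cost(A_d,\lambda)>(\rho+\xi)dN]\le e^{-2\xi^2d}\qquad(\lambda\in\Lambda_d,\ \xi>0).
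\end{equation}

\begin{lemma}\label{lem:selector}
A $\rho$-selector exists for every $\rho>0$.
\end{lemma}
\begin{proof}
A single variable gives a $1$-selector. It suffices to turn a $\rho$-selector into a $0.95\rho$-selector. We use the tie-breaking majority function~\cite{Sav,KRS}
\[
\maj(x)=\bigl(x_1\wedge(x_2\vee x_3\vee x_4)\bigr)\vee(x_2\wedge x_3\wedge x_4).
\]
It is evasive, as one sees by answering a first query to $x_1$ with $1$ and any other first query with $0$. The eight patterns
\[
{*}111,\quad101{*},\quad1{*}01,\quad11{*}0,\qquad
{*}000,\quad001{*},\quad0{*}01,\quad01{*}0
\]
partition $\B^4$. The function is $1$ on the first four and $0$ on the others.

Put $b=1.01\rho dN$, and choose $d$ so large that $\Pr[\cost(A_d,\lambda)>b]\le\rho/1000$ for all $\lambda\in\Lambda_d$. The new function applies $\maj$ to four blocks, each evaluated by $\psi_d$. It is evasive. A cube of the new partition consists of a pattern and, for each of its three fixed positions, a cube of $\Lambda_d$ with the prescribed value. The fourth block is unrestricted.

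The new tree visits the four blocks in random order. It runs an independent copy of $A_d$ on each, abandoning any run that would need more than $b$ queries. It stops as soon as three completed runs match the fixed positions of a pattern, for they then identify the cube. If this never happens, it reads all remaining variables.

Fix a cube of the new partition. Except with probability $3\rho/1000$, the three trees for its restricted blocks have cost at most $b$ on their respective cubes. In that event, every input in the cube takes at most $4b$ queries, and at most $3b$ if the unrestricted block comes last. The expected cost is therefore at most
\[
3.75\,b+\frac{3\rho}{1000}\cdot4dN\le0.95\rho\cdot4dN.\qedhere
\]
\end{proof}

We now assign one outcome of the random tree to each member $F$ of a cover. On the few cubes where this tree is slow, membership of $x$ in $F$ will force the output to be $0$.

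\begin{lemma}\label{lem:coarse}
For every $\delta>0$ there are constants $\gamma>0$ and $K$ such that the following holds for all sufficiently large $H$. If $\F$ is a cover of $\B^m$ with $|\F|\le H^\gamma$ and $\dt(\F)\ge H$, then there is a Boolean function $f$ of $m+O(\log H)$ variables with
\[
\frac H{(m+1)^K}\le\dt(f)\le H^3(m+1)^K,\qquad
\dt(f,F)\le H^\delta(m+1)^K\quad\text{for all }F\in\F.
\]
\end{lemma}
\begin{proof}
Take a $\rho$-selector on $N$ variables with $\rho=\delta/5$. Put
\[
\gamma=\rho^2/N,\qquad K=\lceil N/\rho^2\rceil,\qquad d=\lceil(\log H)/N\rceil.
\]
Then $H\le2^{dN}\le2^NH$ and $|\F|\le e^{\rho^2d}$. Choose an independent copy $A_F$ of $A_d$ for every $F\in\F$, and define
\[
J(\lambda)=\{F\in\F\mid\cost(A_F,\lambda)>2\rho dN\}\qquad(\lambda\in\Lambda_d).
\]
By \eqref{eq:tail} and independence,
\[
\Pr[|J(\lambda)|\ge K]\le\bigl(|\F|e^{-2\rho^2d}\bigr)^K\le e^{-dN}.
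\]
Since $|\Lambda_d|\le2^{dN}$, we can fix the trees so that $|J(\lambda)|<K$ for every $\lambda$.

For $y,y'\in\B^{dN}$, let $\lambda(y,y')$ be the cube of $\Lambda_d$ containing $y\oplus y'$, and put $\Psi(y,y')=\psi_d(y\oplus y')$. Define
\[
f(x,y,y')=1\iff\Psi(y,y')=1\ \text{ and }\ x\notin F\text{ for all }F\in J(\lambda(y,y')).
\]
Once $\lambda(y,y')$ is known, a tree with at most $(m+1)^K$ leaves determines $f$. Reading all of $y$ and $y'$ takes $4^{dN}\le H^3$ leaves for large $H$. This gives the upper bound on $\dt(f)$.

Suppose that $x\in F$. Simulate $A_F$ on $y\oplus y'$ for at most $2\rho dN$ queries. This takes at most $2^{4\rho dN}\le H^\delta$ leaves for large $H$. If the simulation finishes, the cube is known. Otherwise $F\in J(\lambda(y,y'))$, and so $f=0$. This proves the bound on $\dt(f,F)$.

Next, $\dt(\Psi)\ge2^{dN}$. To see this, descend a tree for $\Psi$ as follows. Answer the first query to each pair $(y_i,y_i')$ by a fair coin. Answer the second so that $y_i\oplus y_i'$ is the answer of the adversary for $\psi_d$. By evasiveness, all pairs are queried before a leaf is reached. Each leaf is thus reached with probability at most $2^{-dN}$.

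Finally, let $C_y$ denote a cube in the variables $(y,y')$, and consider
\[
\Phi(C_x\times C_y)=\min\{\dt(\F,C_x)/(m+1)^K,\ \dt(\Psi,C_y)\}.
\]
Suppose that $f$ is constant on $C_x\times C_y$. If $\Psi$ is constant on $C_y$, then $\Phi\le1$. Otherwise the constant value of $f$ is $0$, and some $(y,y')\in C_y$ has $\Psi(y,y')=1$. The members of $J(\lambda(y,y'))$ must then cover $C_x$. Testing them in turn shows that $\dt(\F,C_x)\le(m+1)^K$, so again $\Phi\le1$. Lemma~\ref{lem:sub} gives $\dt(f)\ge H/(m+1)^K$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:gap}
Let $h\ge1$ and $0<\alpha<1/(2h)$. There is a constant $c$ such that, for every sufficiently large $n$, there are an integer $\tau\ge n$ and a $(\tau,2^{-n^\alpha-2})$-approximable function $f\colon\B^n\to\B$ with
\[
2(\tau+1)^h<\dt(f)<n^c.
\]
\end{theorem}
\begin{proof}
Choose $\theta$ with $2\alpha<\theta<1/h$, and then $\delta>0$ with $h(\theta+3\delta)<1-\delta$. Let $\gamma$ and $K$ be given by Lemma~\ref{lem:coarse}. Fix $r\ge2$ so large that
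\[
2r+1\le\gamma r^2,\qquad3K+3\le\delta r^2.
\]
All of these are constants. Let $M$ be a large power of two, put $H=M^{r^2}$ and $k=\lceil M^\theta\rceil$, and take the cover of Lemma~\ref{lem:cover2}. It has $m=\Theta(M^2)$ variables. For large $M$ we have $m+1\le M^3$ and $|\F|\le M^{2r+1}\le H^\gamma$.

Lemma~\ref{lem:coarse} gives a function $f$ of $\Theta(M^2)$ variables with $H^{1-\delta}\le\dt(f)\le H^{3+\delta}$. By Lemma~\ref{lem:subst}, it is approximable with error $r^22^{-k}$ by trees with at most
\[
3M^2(2k)^{r^2}\cdot H^\delta M^{3K}\le H^{\theta+\delta}M^{3K+3}\le H^{\theta+2\delta}
\]
leaves. Put $\tau=\lfloor H^{\theta+2\delta}\rfloor$. For large $M$,
\[
2(\tau+1)^h\le H^{h(\theta+3\delta)}<H^{1-\delta}\le\dt(f).
\]
Given $n$, take the largest $M$ for which $f$ has at most $n$ variables, and add unused variables. Then $n=\Theta(M^2)$. Hence $\dt(f)$ is polynomial in $n$, and $\tau\ge M^3\ge n$. Since $\theta>2\alpha$, we also have $r^22^{-k}\le2^{-n^\alpha-2}$ for large $n$.
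\end{proof}

\begin{theorem}\label{th:learn}
Let $h\ge1$ and $0<\alpha<1/(2h)$. There is a constant $c$ such that, for every sufficiently large $n$, some $s$ with $n\le s\le n^c$ has the following property. Every randomised learner for two-state Boolean programs with $n$ conditions, outputs in $\B$ and size at most $s$, whose hypotheses have size at most $2s^h$, needs at least $2^{n^\alpha}$ membership and equivalence queries in the worst case.
\end{theorem}
\begin{proof}
Take $f$ and $\tau$ from Theorem~\ref{th:gap}, put $s=\tau+1$, and apply the third part of Lemma~\ref{lem:reduce}.
\end{proof}

Only the first input of each sequence matters in this proof. The same bound therefore holds for learning Boolean decision trees by decision trees. The first two parts of Lemma~\ref{lem:reduce} give a further consequence: testing cannot cheaply exclude even those implementations that are far too small to be correct.

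\begin{corollary}
Let $h\ge1$ and $0<\alpha<1/(2h)$. For every sufficiently large $n$, there is a minimum-size Boolean reference program over $n$ conditions, of polynomial size $s$, such that $2^{n^\alpha}$ test cases are needed to reject all inequivalent two-state programs of size at most $s^{1/h}$.
\end{corollary}

\section{Constructing small hypotheses}\label{sec:upper}
We now show that the exponent in Theorem~\ref{th:learn} has the right order. In this section the domains, the conditions and the output assignments are arbitrary.

\subsection{Combining many trees}
A majority vote over small trees need not have a small tree. For learning, it is enough that each prediction is shared by a sufficiently large fraction of them.

\begin{lemma}\label{lem:vote}
Let $h\ge1$ and $R=2n^{1/h}$. Let $\mathcal V$ be a non-empty finite multiset of decision trees on $n$ variables, each with at most $s$ leaves and with labels from a set of size $L$. Put $B=ns+L$. There is a tree $T$ with at most $2s^h$ leaves such that, on every input, at least a fraction $B^{-(1+R\ln s)}$ of $\mathcal V$ gives the same label as $T$.
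\end{lemma}
\begin{proof}
We prove a stronger claim by induction on $m\le n$. If the trees use $m$ variables and have at most $t\le s$ leaves, then we can achieve the fraction $B^{-(1+R\ln t)}$ with at most $t^h(1+m/n)$ leaves.

Classify the trees that are single leaves by their label. Classify the others by their root variable and the number $t_0$ of leaves in their $0$-subtree. Some class $\mathcal V'$ contains at least a fraction $1/B$ of the trees. If it consists of single leaves, return that leaf. This covers the case $m=0$.

Otherwise, let $T$ query the common root variable $x_i$ of $\mathcal V'$, and put $t_1=t-t_0$. The $b$-subtrees of $\mathcal V'$ have at most $t_b$ leaves. By symmetry, assume that $t_0\le t_1$. Whenever $t_b\le(1-1/R)t$, we have $R\ln t_b\le R\ln t-1$. Applying the induction hypothesis to the $b$-subtrees of $\mathcal V'$ then gives the required fraction of $\mathcal V$ in branch $b$.

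If $t_0\ge t/R$, do this in both branches. The result has at most $(t_0^h+t_1^h)(1+m/n)\le t^h(1+m/n)$ leaves.

If $t_0<t/R$, do it in branch $0$ only, which is possible because $R\ge2$. Since $R^h\ge2n$, this branch has at most $2t_0^h\le t^h/n$ leaves. In branch $1$, apply the induction hypothesis to \emph{all} trees of $\mathcal V$, restricted to $x_i=1$, with the same bound $t$. This gives the required fraction with at most $t^h(1+(m-1)/n)$ leaves. The two sizes sum to at most $t^h(1+m/n)$.
\end{proof}

\subsection{Construction and correctness}

\begin{theorem}\label{th:upper}
Let $h\ge1$, $s\ge2$ and $n=|G'|\ge1$. There is a deterministic learner, with unrestricted running time, for programs of size at most $s$ over $(G',E)$ whose hypotheses have size at most $2s^h$ and which makes
\[
2^{O(n^{1/h}\log s\,\log(ns|E|))}
\]
equivalence queries. For each counterexample of length $\ell$, it makes at most $\ell+2s$ membership queries.
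\end{theorem}
\begin{proof}
Write $\out(u,w)$ for the outputs of the target on the sequence $w$ after the sequence $u$. The learner keeps a set $U$ of access sequences and a set $W$ of suffixes, initially $U=\{\varepsilon\}$ and $W=\emptyset$. The \emph{row} of $u$ is $(\out(u,w))_{w\in W}$. Members of $U$ always have distinct rows. They therefore reach distinct target states, and $|U|\le s$.

For each $u\in U$, the learner also keeps examples $(a,o,u')$, where $o=\out(u,a)$ and $u'\in U$ has the same row as $ua$. A tree over $G'$ with labels in $E\times U$ is \emph{consistent} with this example if its label at $a$ is some $(e,u')$ with $e(a)=o$. Let $\mathcal V_u$ be the set of smallest trees consistent with all examples for $u$, and let $t_u$ be their size.

One consistent tree is that of the target state reached by $u$, with each successor replaced by the member of $U$ having its row, or by any member if there is none. Hence $\sum_ut_u\le s$. Apply Lemma~\ref{lem:vote} to each $\mathcal V_u$ with size bound $t_u$, treating the conditions as formal Boolean variables. The resulting trees form a hypothesis with states $U$, initial state $\varepsilon$, and size at most $2\sum_ut_u^h\le2s^h$.

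Let $a_1\dots a_\ell$ be a counterexample. Suppose that the hypothesis passes through $u_0,\dots,u_\ell$ and outputs $o_1,\dots,o_\ell$. There is an index $i$ with
\[
\out(u_{i-1},a_i\dots a_\ell)\ne o_i\cdot\out(u_i,a_{i+1}\dots a_\ell),
\]
since otherwise the target would output $o_1\dots o_\ell$. Find $i$ with $\ell$ membership queries, and determine the row of $u_{i-1}a_i$. If this row is new, add $u_{i-1}a_i$ to $U$. Otherwise, let $u'\in U$ have this row and put $o=\out(u_{i-1},a_i)$.
\begin{itemize}
\item If $(o,u')=(o_i,u_i)$, the suffix $a_{i+1}\dots a_\ell$ distinguishes $u_{i-1}a_i$ from $u_i$. Add the suffix to $W$ and add $u_{i-1}a_i$ to $U$.
\item If $(o,u')\ne(o_i,u_i)$, record the example $(a_i,o,u')$ for $u_{i-1}$. Every tree that shares the label of the hypothesis at $a_i$ becomes inconsistent.
\end{itemize}
Whenever $U$ grows, discard all examples. This happens fewer than $s$ times, so $|W|<s$. Determining and updating rows takes at most $2s$ membership queries per counterexample.

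Put $B=s(n+|E|)$ and $\eta=B^{-(1+2n^{1/h}\ln s)}$. Writing trees in prefix notation shows that $|\mathcal V_u|\le B^{2s}$. Each example recorded for $u$ removes at least a fraction $\eta$ of $\mathcal V_u$. While $U$ is fixed, $t_u$ therefore increases after at most $1+2s\eta^{-1}\ln B$ such examples. There are at most $s$ successive sets $U$, at most $s$ members of each, and at most $s$ values of $t_u$. The learner thus terminates after $O(s^4\eta^{-1}\ln B)$ equivalence queries, which is within the stated bound.
\end{proof}

If $s$ and $|E|$ are polynomial in $n$, the bound is $2^{O(n^{1/h}\log^2n)}$. It also bounds the total number of queries when counterexamples have polynomial length. In Theorem~\ref{th:learn}, counterexamples of length one suffice to force the lower bound.

\section{Related work}\label{sec:related}

\paragraph{Complete testing.}
Petrenko~\cite{Pet} and Huang and Peleska~\cite{HP} give complete test methods for SFSMs under a state bound and assumptions on guards or outputs. In~\cite{HP}, witnesses for pairwise overlaps of known guards suffice, so the input set is polynomial in the numbers of guards and assignments. Theorem~\ref{th:test} shows that knowledge of the individual conditions, even together with the tightest size bound, cannot replace knowledge of the guards.

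For functions, complete test suites are the teaching sets of Goldman and Kearns~\cite{GK}. Balbach~\cite{Bal} studies teaching against hypotheses that are no more complex than the target, which corresponds to our fault domain. Back de Luca and Fountoulakis~\cite{BF} prove exponential certification bounds for threshold circuits when one additional gate is allowed. Our faulty implementations are strictly smaller than the reference.

\paragraph{Learning decision trees and symbolic machines.}
Ehrenfeucht and Haussler~\cite{EH} learn decision trees from random examples in quasi-polynomial time, with trees of quasi-polynomial size as hypotheses. Simon~\cite{Sim} obtains a corresponding result for equivalence queries. Lemma~\ref{lem:vote} builds on the idea, central to such rank arguments, of recursing into a small subtree. Bshouty~\cite{Bsh} learns decision trees in polynomial time with membership and equivalence queries, using depth-three formulas as hypotheses. The restriction on the form of hypotheses in Theorem~\ref{th:learn} is therefore essential.

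Koch, Strassle and Tan prove that PAC learning of decision trees with queries is NP-hard when the hypothesis must be a tree of optimal size~\cite{KST1}, or within any constant factor of it~\cite{KST2}. These are conditional bounds on running time. Our bounds concern the number of queries in exact learning, are unconditional, and cover every polynomial hypothesis size. We know of no earlier exponential bound of this kind for decision trees.

The adversary in Lemma~\ref{lem:reduce} is a probabilistic form of the certificate argument of Hellerstein et al.~\cite{HPRW} and Heged\H{u}s~\cite{Heg}. Hellerstein and Raghavan~\cite{HR} prove query lower bounds for learning DNF formulas with DNF hypotheses of slightly superlinear size. Hellerstein et al.~\cite{HKSS} obtain tight bounds for DNF with equivalence queries alone. Our learner combines the elimination of a fixed fraction of candidates, as in Angluin's study of equivalence queries~\cite{Ang90}, with the counterexample analysis of Rivest and Schapire~\cite{RS}. Argyros and D'Antoni~\cite{AD} likewise run guard learners inside an automaton learner.

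\paragraph{Query complexity.}
Chattopadhyay et al.~\cite{CDMRS} compare randomised and deterministic tree size at constant error. We need a separation at exponentially small error. The function $\maj$ and its partition come from work on subcube partitions~\cite{Sav,KRS}. Replacing variables by parities to turn depth into size is standard~\cite{Urq}, and the weights in Lemma~\ref{lem:cover2} follow the idea of Prover--Delayer games~\cite{PI}. Cheat sheets~\cite{ABK} are an earlier, different method of transferring separations to total functions.

\section{Conclusion}\label{sec:conc}
For nested conditionals, code size cannot play the role that the state count plays in classical testing and learning. Complete testing can require exponentially many tests in the number of conditions, even when the implementation has no spare code. Learning with hypotheses of size $2s^h$ has worst-case query complexity $2^{n^{\Theta(1/h)}}$, for fixed $h$ and polynomially bounded target size, output set and counterexample length.

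\paragraph{Limitations.}
The lower bounds are asymptotic worst-case results. The hard programs are obtained by probabilistic choices, and the polynomials bounding their size have large degree. Minimality refers to tree-shaped code over the given conditions and outputs. The learner of Section~\ref{sec:upper} is not computationally efficient, and its bound does not include the cost of answering equivalence queries by testing.

\paragraph{Future work.}
For $h>1$, the exponent of $n$ in the learning bound lies between $1/(2h)$ and $1/h$, and its exact value remains open. It would also be useful to identify classes of reference programs for which a size bound does yield polynomial test suites, and to treat code with shared subtrees.

\begin{thebibliography}{99}\footnotesize
\bibitem{ABK} S.~Aaronson, S.~Ben-David and R.~Kothari. Separations in query complexity using cheat sheets. \emph{STOC}, 2016.
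\bibitem{Ang87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation} 75, 1987.
\bibitem{Ang90} D.~Angluin. Negative results for equivalence queries. \emph{Machine Learning} 5, 1990.
\bibitem{AD} G.~Argyros and L.~D'Antoni. The learnability of symbolic automata. \emph{CAV}, 2018.
\bibitem{BF} A.~Back de Luca and K.~Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.
\bibitem{Bal} F.~J. Balbach. Measuring teachability using variants of the teaching dimension. \emph{Theoretical Computer Science} 397, 2008.
\bibitem{Bsh} N.~H. Bshouty. Exact learning Boolean functions via the monotone theory. \emph{Information and Computation} 123, 1995.
\bibitem{CDMRS} A.~Chattopadhyay, Y.~Dahiya, N.~S. Mande, J.~Radhakrishnan and S.~Sanyal. Randomized versus deterministic decision tree size. \emph{STOC}, 2023.
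\bibitem{Chow} T.~S. Chow. Testing software design modeled by finite-state machines. \emph{IEEE Transactions on Software Engineering} 4, 1978.
\bibitem{EH} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation} 82, 1989.
\bibitem{GK} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences} 50, 1995.
\bibitem{Heg} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem{HKSS} L.~Hellerstein, D.~Kletenik, L.~Sellie and R.~Servedio. Tight bounds on proper equivalence query learning of DNF. \emph{COLT}, 2012. arXiv:1111.1124.
\bibitem{HPRW} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan and D.~Wilkins. How many queries are needed to learn? \emph{Journal of the ACM} 43, 1996.
\bibitem{HR} L.~Hellerstein and V.~Raghavan. Exact learning of DNF formulas using DNF hypotheses. \emph{Journal of Computer and System Sciences} 70, 2005.
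\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem{HP} W.~Huang and J.~Peleska. Testing and learning symbolic finite state machines. arXiv:2609.25603, 2026.
\bibitem{KST1} C.~Koch, C.~Strassle and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. \emph{FOCS}, 2023. arXiv:2307.04093.
\bibitem{KST2} C.~Koch, C.~Strassle and L.-Y. Tan. Superconstant inapproximability of decision tree learning. \emph{COLT}, 2024. arXiv:2407.01402.
\bibitem{KRS} R.~Kothari, D.~Racicot-Desloges and M.~Santha. Separating decision tree complexity from subcube partition complexity. \emph{APPROX/RANDOM}, 2015.
\bibitem{Pet} A.~Petrenko. Toward testing from finite state machines with symbolic inputs and outputs. \emph{Software and Systems Modeling} 18, 2019.
\bibitem{PI} P.~Pudl\'ak and R.~Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. \emph{SODA}, 2000.
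\bibitem{RS} R.~L. Rivest and R.~E. Schapire. Inference of finite automata using homing sequences. \emph{Information and Computation} 103, 1993.
\bibitem{Sav} P.~Savick\'y. On determinism versus unambiguous nondeterminism for decision trees. ECCC TR02-009, 2002.
\bibitem{Sim} H.~U. Simon. Learning decision lists and trees with equivalence-queries. \emph{EuroCOLT}, 1995.
\bibitem{Urq} A.~Urquhart. The depth of resolution proofs. \emph{Studia Logica} 99, 2011.
\bibitem{Vas} M.~P. Vasilevskii. Failure diagnosis of automata. \emph{Cybernetics} 9, 1973.
\end{thebibliography}

\end{document}
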